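# A short proof of NP-completeness for the minimax regret assignment problem with interval costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the linear sum assignment problem with interval costs under the minimax regret criterion. Its decision version is known to be $\mathcal{NP}$-complete, and a short, self-contained proof of this fact is given. A graph on $n$ vertices is turned into an $n\times n$ assignment problem by replacing each entry of its adjacency matrix with one of the intervals $[0,3]$, $[1,2]$, $[2,2]$. The proof needs no gadgets, no intermediate problem and no min-max theorem. Since the costs are bounded, it also gives strong $\mathcal{NP}$-completeness.

*Keywords:* Robust optimization; Minimax regret; Assignment problem; Interval data; Independent set

## 1 Introduction

In the *linear sum assignment* problem, $n$ objects must be paired with $n$ other objects at the least total cost. When the costs are known, the Hungarian algorithm [7] does this in polynomial time. When each cost is only known to lie in an interval, one may follow the *robust* approach [6] and ask for an assignment whose largest possible excess over the optimum is as small as possible. This is the *robust linear sum assignment problem (RLSA)*.

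Kasperski and Zieliński [4, Theorem 1] proved that the decision version of *RLSA* is $\mathcal{NP}$-complete. They reduce from a variant of PARTITION, using a chain of ten-node gadgets and two scales of large costs. Aissi, Bazgan and Vanderpooten [1] proved strong $\mathcal{NP}$-hardness. Their proof relies on the hardness of the minimax regret shortest path problem, shown by Averbakh and Lebedev [2].

The simplest earlier proof known to us, and the closest to ours, is contained in a recent paper of Kasperski and Zieliński [5, Section 3]. Given a graph with $n$ vertices and vertex cover number $\tau$, they replace each vertex with a four-node path and obtain a $2n\times 2n$ instance whose optimal regret is $n+\tau$. The argument has three stages. The regret is first written as a matching number. König's theorem then converts its minimization into the problem of deleting the fewest nodes so that all remaining degrees are at most one. Finally, this deletion problem is related to vertex cover. Their construction uses only the intervals $[0,1]$ and $[1,1]$, and it yields hardness of approximation below $4/3$ under the Unique Games Conjecture.

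Here we show that the $\mathcal{NP}$-completeness theorem needs neither the auxiliary graph, nor the deletion problem, nor König's theorem. We put the intervals directly on the adjacency matrix, so that assignments are permutations of the vertices and an independent set is encoded by the fixed points. One direction of the proof sums an inequality between matrix entries, and the other writes down one competing permutation.

The use of vertex cover (equivalently, independent set) and the value $n+\tau$ appear first in [5], and each of our diagonal entries does the job of one of their paths. We also use two textbook ideas. An assignment cost can be bounded below by row and column potentials, as in [7], and the vertices missed by a maximal matching are independent, as in Gavril's approximation algorithm for vertex cover (see [3]). What we contribute is the cost matrix and the direct argument it allows.

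Section 2 fixes the notation. Section 3 contains the proof and its consequence for the transportation problem with integer shipments.

## 2 Problem formulation

Let $G=(V,W;E)$ be a bipartite graph with $|V|=|W|=n$. Its perfect matchings are called *assignments*, and they form the set $\Phi$. Every edge $e$ has a cost interval $[\underline c_e,\overline c_e]$. A *scenario* $S$ selects a cost $c^S_e\in[\underline c_e,\overline c_e]$ for every edge, and $\Gamma$ is the set of scenarios. Following [4], we write

$$F(\boldsymbol A,S)=\sum_{e\in \boldsymbol A}c_e^S,\qquad F^*(S)=\min_{\boldsymbol B\in\Phi}F(\boldsymbol B,S).$$

The *maximal regret* of $\boldsymbol A\in\Phi$ is

$$Z(\boldsymbol A)=\max_{S\in\Gamma}\{F(\boldsymbol A,S)-F^*(S)\},$$

and *RLSA* is the problem of minimizing $Z(\boldsymbol A)$ over $\Phi$.

## 3 The robust linear sum assignment problem

For an assignment $\boldsymbol A$, let $S^{\boldsymbol A}$ be the scenario that puts the edges of $\boldsymbol A$ at their upper bounds and all other edges at their lower bounds. The next fact is standard (see [4, 8]), and we include its proof.

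**Proposition 1.** *Every assignment $\boldsymbol A$ satisfies $Z(\boldsymbol A)=F(\boldsymbol A,S^{\boldsymbol A})-F^*(S^{\boldsymbol A})$.*

*Proof.* For each $\boldsymbol B\in\Phi$, the difference

$$F(\boldsymbol A,S)-F(\boldsymbol B,S)=\sum_{e\in \boldsymbol A\setminus \boldsymbol B}c^S_e-\sum_{e\in \boldsymbol B\setminus \boldsymbol A}c^S_e$$

is largest at $S=S^{\boldsymbol A}$. Now take the maximum over $\boldsymbol B$. $\square$

### 3.1 The computational complexity of *RLSA*

We consider the problem Decision-*RLSA* exactly as posed in [4].

INPUT: A bipartite graph $G=(V,W;E)$ with $|V|=|W|$, cost intervals with nonnegative integer bounds, and an integer $D\ge 0$.

QUESTION: Does some assignment $\boldsymbol A$ satisfy $Z(\boldsymbol A)\le D$?

We reduce from INDEPENDENT SET, which is $\mathcal{NP}$-complete [3].

INPUT: A simple graph $H$ on the vertices $1,\dots,n$ and an integer $k$ with $1\le k\le n$.

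QUESTION: Does $H$ contain $k$ pairwise nonadjacent vertices?

We may assume that $3\le k\le n-2$. To achieve this, add two disjoint edges on four new vertices and increase $k$ by 2, which does not change the answer.

**Theorem 1.** *Decision-RLSA is $\mathcal{NP}$-complete. It remains so when $G$ is a complete bipartite graph and every cost interval is $[0,3]$, $[1,2]$ or $[2,2]$.*

*Proof.* Given $(H,k)$, let $G$ be the complete bipartite graph whose sides are two copies of $\{1,\dots,n\}$. Set $D=2n-k$ and give the edge $(i,j)$ the interval

$$[\underline c_{ij},\overline c_{ij}]=\begin{cases}[0,3]&\text{if } i=j,\\ [1,2]&\text{if } i\ne j \text{ are adjacent in } H,\\ [2,2]&\text{if } i\ne j \text{ are nonadjacent in } H.\end{cases}$$

This takes polynomial time. We view assignments as permutations of $\{1,\dots,n\}$.

Let $\boldsymbol A$ be an assignment and let $I=\{i:(i,i)\in\boldsymbol A\}$ be its set of fixed points. The costs under $S^{\boldsymbol A}$ are as follows:

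- (a) the edge $(i,i)$ costs 3 if $i\in I$, and 0 otherwise;
- (b) every edge $(i,j)$ with $i\ne j$ costs at least 1;
- (c) for distinct $i,j\in I$, the edge $(i,j)$ is not in $\boldsymbol A$, so it costs 1 if $i,j$ are adjacent, and 2 otherwise.

The assignment $\boldsymbol A$ itself pays 3 at each fixed point and 2 elsewhere. Hence Proposition 1 gives

$$Z(\boldsymbol A)=2n+|I|-F^*(S^{\boldsymbol A}).\tag{1}$$

We show that $H$ has an independent set of size $k$ if and only if $Z(\boldsymbol A)\le 2n-k$ for some $\boldsymbol A$.

$\Longrightarrow$ Let $I$ be an independent set of size $k$. Let $\boldsymbol A$ fix the vertices of $I$ and permute the other $n-k\ge2$ vertices in one cycle, so that its set of fixed points is exactly $I$. Put $x_i=1$ for $i\in I$ and $x_i=0$ otherwise. Since $I$ is independent, (a)–(c) give

$$c^{S^{\boldsymbol A}}_{ij}\ge x_i+x_j\qquad\text{for all } i,j.$$

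Summing over the edges of any assignment gives $F^*(S^{\boldsymbol A})\ge 2k$. By (1), $Z(\boldsymbol A)\le 2n-k$.

$\Longleftarrow$ Let $Z(\boldsymbol A)\le 2n-k$, and let $I$ be the set of fixed points of $\boldsymbol A$. Remove pairs of adjacent vertices from $I$ for as long as possible. The set $J$ that remains is independent in $H$.

Let $\boldsymbol B$ fix every vertex outside $I$, swap each removed pair, and permute $J$ in one cycle. By (a) and (c), these three parts cost $0$, $|I|-|J|$ and $2|J|$ under $S^{\boldsymbol A}$, except that the last part costs 3 when $|J|=1$. In every case

$$F^*(S^{\boldsymbol A})\le F(\boldsymbol B,S^{\boldsymbol A})\le |I|+\max\{|J|,2\}.$$

By (1), $Z(\boldsymbol A)\ge 2n-\max\{|J|,2\}$, and so $\max\{|J|,2\}\ge k$. As $k\ge3$, the independent set $J$ has at least $k$ vertices.

Finally, Decision-*RLSA* belongs to $\mathcal{NP}$ for arbitrary inputs. The certificate is the assignment $\boldsymbol A$. By Proposition 1, computing $Z(\boldsymbol A)$ takes one classical assignment computation, which is polynomial [7]. $\square$

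All numbers in the constructed instance are at most $2n$, which gives the following corollary.

**Corollary 1.** *Decision-RLSA is strongly $\mathcal{NP}$-complete, and RLSA is strongly $\mathcal{NP}$-hard.*

**Example.** Let $H$ be the path $1-2-3-4-5$, and let $k=3$ and $I=\{1,3,5\}$. The assignment $\boldsymbol A$ that fixes $I$ and swaps 2 with 4 is shown in bold in the cost matrix of $S^{\boldsymbol A}$:

$$\begin{pmatrix}\mathbf 3&1&2&2&2\\ 1&0&1&\mathbf 2&2\\ 2&1&\mathbf 3&1&2\\ 2&\mathbf 2&1&0&1\\ 2&2&2&1&\mathbf 3\end{pmatrix}.$$

It costs 13. A cheapest assignment fixes 2 and 4, permutes $I$ cyclically, and costs $2k=6$. Thus $Z(\boldsymbol A)=7=2n-k$.

### 3.2 The robust linear sum transportation problem

In the transportation problem, goods are shipped from suppliers with given stocks to customers with given demands, at a cost per unit on each route. We require the shipped amounts to be integers. If the unit costs are intervals, the maximal regret of a shipping plan is defined as in Section 2. As observed in [4], minimizing it generalizes *RLSA*.

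**Corollary 2.** *The minimax regret transportation problem with interval costs and integer shipments is strongly $\mathcal{NP}$-hard.*

*Proof.* With $n$ suppliers, $n$ customers, and all stocks and demands equal to 1, the integer shipping plans are exactly the assignments of the complete bipartite graph. The instances of Theorem 1 are therefore a special case. $\square$

## 4 Conclusions

We have proved that Decision-*RLSA* is strongly $\mathcal{NP}$-complete by replacing the entries of an adjacency matrix with three fixed intervals. The only outside results used are the $\mathcal{NP}$-completeness of INDEPENDENT SET and, for membership in $\mathcal{NP}$, the polynomial solvability of the classical assignment problem. This recovers Theorem 1 of [4] in full, together with the strong hardness shown in [1]. The refinements in [5], namely the restriction to the intervals $[0,1]$ and $[1,1]$ and the approximation lower bound, are not reproved here.
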